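# Optimal Exploration in Factored-State MDPs at All Accuracies Simultaneously

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study learning from a single trajectory in a discounted factored-state Markov Decision Process with $n$ factors and $\Psi$ parameters. Strehl showed that factored Rmax is $\epsilon$-optimal on all but $\tilde O(n^2\Psi/(\epsilon^3(1-\gamma)^6))$ timesteps. We give an algorithm, Audited IE, that lowers this to $\tilde O(\Psi_*/(\epsilon^2(1-\gamma)^3))$. Here $\Psi_*\le\Psi$ charges each transition component at most its support size, and at most a logarithm of the number of state-action pairs. The algorithm is not given $\epsilon$, and a single run meets the bound for every $\epsilon$. The factors need not be conditionally independent, and they may share parameters. We also prove a lower bound that matches the worst-case rate up to logarithmic factors.**

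## I. Introduction

The E³ and Rmax algorithms [1], [2] showed that an agent can learn to act well in an unknown finite Markov Decision Process (MDP) from a polynomial amount of experience. Kakade [3] measured this amount by counting the timesteps at which the agent is not $\epsilon$-optimal. In general the count grows with the number of states, which is exponential when a state is a vector of $n$ factors. Kearns and Koller [4] showed that known structure removes this obstacle. For factored Rmax and factored Interval Estimation (IE), Strehl [5] then proved the bound

$$\tilde O\left(\frac{n^2\,\Psi}{\epsilon^3(1-\gamma)^6}\right),$$

where $\Psi$ is the sum of the domain sizes of the $N$ unknown distributions.

We strengthen this theorem in four ways.

1. **The rate.** We remove the factor $n^2/(\epsilon(1-\gamma)^3)$. We also replace each domain size by the smaller of the unknown support size and a logarithm of the number of state-action pairs. There is no lower-order term.
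2. **The guarantee.** The algorithms of [5] are tuned to one $\epsilon$ and then stop learning. Ours meets the bound for all $\epsilon$ at once, and so converges to optimal behavior.
3. **The model.** We drop the conditional independence assumption of [5] and let factors share distributions. For $n$ identical machines governed by one table of constant size, our bound is polylogarithmic in $n$.
4. **Optimality.** The worst-case rate is tight up to logarithms, already in the model of [5]. For deterministic algorithms this holds with two actions and a constant discount factor.

### A. Related Work

Szita and Lőrincz [6] gave a computationally efficient learner for factored MDPs, whose guarantee is relative to an approximate planner. For unstructured MDPs, the order $SA/(\epsilon^2(1-\gamma)^3)$ is necessary [7], and [8] attains it for sufficiently small $\epsilon$.

Later work on factored MDPs mostly concerns regret [9]–[12]. The closest result is that of Chen, Hu, Li and Wang [11], who obtain a leading term of $\tilde O(\sqrt{NHT\ln(SA)})$ for $T$ steps in episodes of length $H$. The bounds in [10], [11] assume independent factors and carry lower-order terms that grow with the domain sizes. A regret bound also does not make the number of suboptimal timesteps finite. Dann, Lattimore and Brunskill [13] explain this and introduce, for unstructured episodic MDPs, the uniform criterion that we use.

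We borrow several techniques.

- Our planner adapts that of Chen, Lu and Zhang [14], which builds on [15] and treats unstructured MDPs with a simulator. Slow updates, dyadic increments, a quadratic potential for the variance, and acting from the best penalized iterate all appear in [14].
- The union bound over histories of sample counts is due to Zhang, Chen, Lee and Du [16].
- The monotone bonus is from [17], and clipped Bellman errors are used to count suboptimal timesteps in [8].
- Reusing a holdout sample that reveals few bits is an idea from adaptive data analysis [18].

Two ingredients are new. An *audit* finds the components whose confidence intervals must be widened. A *nested* plan then yields one action that is adequate at every accuracy, with constants that do not deteriorate over time.

## II. Background and Notation

A **factored-state MDP** has state space $\mathcal D(X_1)\times\dots\times\mathcal D(X_n)$, where each domain has at most $d$ elements. It has $S$ states, $A$ actions and a discount factor $\gamma\in[0,1)$. As in [5], the rewards $R(s,a)\in[0,1]$ are known. We put $\eta=1-\gamma$.

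We write $\mu f$ and $\sigma_\mu(f)$ for the mean and standard deviation of $f$ under a distribution $\mu$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides powers of logarithms of $n,N,d,1/\epsilon,1/\delta$ and $1/\eta$, but not of $S$ or $A$.

### A. Restrictions on the Transition Model

*Assumption 1:* There is a set $\mathcal Q$ of $N$ **transition components**, each an unknown distribution $p_q$. A known **dependency function** $D$ assigns to each $(s,a,x_1,\dots,x_{i-1})$ a component on $\mathcal D(X_i)$, and

$$T(x\mid s,a)=\prod_{i=1}^n p_{D(s,a,x_1,\dots,x_{i-1})}(x_i).$$

The model of [5] is the case in which $D$ depends only on $(s,a,i)$ and different factors use different components.

*Definition 1:* Let $d_q$ be the support size of $p_q$, which the agent does not know. Define

$$\Lambda=\ln(3nS^2A),\qquad \Psi_*=\sum_{q\in\mathcal Q}\min\{d_q,\Lambda\}.$$

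Thus $N\le\Psi_*\le\Psi$.

### B. Learning Efficiently

Let $V^{\mathcal A_t}(s_t)$ be the expected discounted reward of algorithm $\mathcal A$ from time $t$ onward, given the history. Let $V^*$ be the optimal value function.

*Definition 2:* Timestep $t$ is an **$\epsilon$-mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The **sample complexity of exploration** [3] is the number of $\epsilon$-mistakes in an infinite run.

## III. Audited IE

Estimating a component in L1 distance costs its whole support size. To avoid this, we estimate only expectations of particular functions, each from a batch of samples that was not used to compute that function.

The sample counts depend on the data, so some dependence remains. We can bound its total effect over all components, but we cannot say in advance where it falls. The agent therefore compares each estimate with a holdout sample and widens the intervals that fail.

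### A. Drawing One Factor at a Time

We split each timestep into $n$ moves. A **node** is either a state or a tuple $(s,a,x_1,\dots,x_i)$ with $1\le i<n$. Nodes of the second kind have a single dummy action. A **move** $c$ is a node together with an action, so there are at most $\exp(\Lambda)$ moves.

A move draws the next factor from the component $q$ chosen by $D$. At a state it has reward $r=\eta R(s,a)$ and discount $\gamma_c=\gamma$. At other nodes, $r=0$ and $\gamma_c=1$. After each timestep the agent processes its $n$ moves in order.

Fix a move $c$ at a node $s$. A function $f$ on nodes, evaluated at the next node, is a function of the outcome drawn. We write

$$Pf=\gamma_c\,p_qf,\qquad \partial f=f(s)-Pf,\qquad \operatorname{Var}f=P(f^2)-(Pf)^2\ge\gamma_c^2\sigma_{p_q}(f)^2 .$$

The optimal node values satisfy $v^*(s)=\max_c(r+Pv^*)$. They lie in $[0,1]$ and equal $\eta V^*$ on states.

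Let $H=2n/\eta$. Put $\omega=1/2$ on states, and $\omega=1/2+(n-i)/H$ on nodes with $i$ factors drawn. Then

$$1/2\le\omega\le1,\qquad \partial\omega\ge1/H\ \text{ for every move.}\tag{1}$$

### B. Batches

Let $K=2^\kappa$ be the least power of two that is at least $120H$. For a sufficiently large absolute constant $C_0$, let

$$L=\left\lceil C_0\log_2\frac{2nNd\ln(4/\delta)}{\eta}\right\rceil .$$

An index $j\ge1$ belongs to **epoch** $e(j)=\lceil j/K\rceil$. Define

$$g_j=\gcd(j,K),\quad j^-=j-g_j,\quad \beta_j=\frac{64\cdot16^{-e(j)}}K,\quad b_j=g_j\beta_j,\quad \rho_j=\frac{4^{-e(j)}g_j}K .$$

Over one epoch the $g_j$ sum to $K(1+\kappa/2)\le\kappa K$. Call $j$ **long** if $K$ divides it, and **short** otherwise.

Let $\Pi(k)$ be the set of positive terms of $k,k^-,(k^-)^-,\dots$. The intervals $(j^-,j]$ with $j\in\Pi(k)$ partition $(0,k]$, and each lies within one epoch. At most $\kappa$ members of $\Pi(k)$ are short, and these satisfy $k<j+g_j\le e(j)K$.

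The outcomes drawn from $q$ are cut into consecutive blocks. Block $0$ is empty, and block $\ell\ge1$ has $\kappa2^\ell$ samples. Fixed disjoint parts of block $\ell$ form:

- a **holdout** of size $2^\ell$, with empirical distribution $\bar p_{q,\ell}$;
- for each $j\ge1$, a **batch** of size $\lfloor2^\ell\rho_j\rfloor$, with empirical distribution $\hat p_{q,\ell,j}$.

These fit because $1+\kappa/3\le\kappa$. An empty sample is given the uniform distribution. We call $2^\ell$ and $2^\ell\rho_j$ the **nominal sizes**. A nonempty sample has exactly its nominal size, and an empty one has nominal size at most $1$.

The **level** $\ell_q$ is the number of the last completed block of $q$. Put $\theta_{q,0}=1$. If holdout $\ell\ge1$ contains $\hat d$ distinct values, put

$$\theta_{q,\ell}^2=\min\left\{1,\ \frac{300}{2^\ell}\left(\min\{\hat d\ln(2^{\ell+1}d),\Lambda\}+\ln\frac{20N2^\ell}\delta\right)\right\}.$$

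At the current level we abbreviate these to $\bar p_q$ and $\theta_q$. The agent also keeps **weights** $w(q,\ell,e)$, all initially $1$.

### C. Planning and Auditing

Before its $t$th move the agent computes functions $U_0=1,U_1,\dots,U_{e_tK}$ on nodes, where $e_t=\lceil\log_2(t+1)\rceil$. Write $\Delta_j=U_{j^-}-U_j$, so that $U_k=1-\sum_{j\in\Pi(k)}\Delta_j$.

To compute $U_{k+1}$, consider each move $c$, with component $q$. Use the capped level $\ell=\min\{\ell_q,\ e(k+1)L\}$. For $j\in\Pi(k)$, let $\hat p=\hat p_{q,\ell,j}$ and

$$\widehat\Delta_j=\hat p\Delta_j-\phi\,\sigma_{\hat p}(\Delta_j)-b_j\phi^2,\qquad \phi=\sqrt{\frac{w(q,\ell,e(j))}{2^\ell\rho_j}}.\tag{2}$$

Then set

$$Q_k(c)=r+\gamma_c\Big(1+\theta^2_{q,\ell}-\sum_{j\in\Pi(k)}\widehat\Delta_j\Big)\quad\text{with }\theta^2_{q,\ell}\text{ replaced by its proxy }\ 2^{-\ell}w(q,\ell,1),$$

that is,

$$Q_k(c)=r+\gamma_c\Big(1+2^{-\ell}w(q,\ell,1)-\sum_{j\in\Pi(k)}\widehat\Delta_j\Big),$$

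and

$$U_{k+1}(s)=\max\Big\{U_k(s)-\beta_{k+1},\ \min\big\{U_k(s),\ \max_{c\text{ at }s}Q_k(c)\big\}\Big\}.\tag{3}$$

Hence $0\le\Delta_j\le b_j$. Given the levels and weights, this computation does not read the holdouts.

The **audit** checks, for every $k$, $c$ and $j$ above, that

$$\widehat\Delta_j\le\bar p_q\Delta_j-\theta_q\,\sigma_{\bar p_q}(\Delta_j)\qquad\text{and}\qquad 2^{-\ell}w(q,\ell,1)\ge\theta_q^2.\tag{4}$$

If a check fails, the agent doubles the weight that appears in one failed check and recomputes. Weights are never reset. The first check holds whenever $\phi^2\ge2$, and the second whenever $w\ge2^\ell$. So $w(q,\ell,e)$ doubles at most $\ell$ times, and the loop ends. We call its result a **plan**.

### D. Acting

Let $\alpha=1/(256\kappa)$ and $y_k=\sum_{j>k}(\beta_j-8\alpha b_j)$. Define

$$G_k=\sum_{\text{short }j\in\Pi(k)}\left(2(U_{j^-}-U_k)-\frac{\Delta_j^2}{b_j}\right),\qquad \Phi_k=U_k-\alpha G_k-y_k\omega,\qquad \Phi=\max_{0\le k\le e_tK}\Phi_k .$$

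At node $s$, let $k+1$ be the least index attaining $\Phi(s)$. Lemma 6 shows that this index is positive. The agent takes a move that maximizes $Q_k$. Ties are broken by a fixed rule, so the algorithm is deterministic.

## IV. Analysis of Audited IE

Our main theorem bounds the mistakes at all accuracies on a single event.

*Theorem 1:* Let $0<\delta<1$, and run Audited IE in any MDP satisfying Assumption 1. With probability at least $1-\delta$, simultaneously for all $0<\epsilon<1/(1-\gamma)$, the number of $\epsilon$-mistakes is

$$O\left(\frac{\Psi_*+N\ln(1/\delta)}{\epsilon^2(1-\gamma)^3}\;L^6\left(L+\ln\frac1{\epsilon(1-\gamma)}\right)^2\right).$$

*Corollary 1:* On the same event, $V^*(s_t)-V^{\mathcal A_t}(s_t)\to0$. For every $T$, the sum of these differences over $t\le T$ is $\tilde O\big(\sqrt{\Psi_*T/(1-\gamma)^3}\big)$, where logarithms of $T$ are also hidden.

*Proof:* Each $\epsilon$ has finitely many mistakes, which gives the limit. The sum equals the integral over $\epsilon$ of the number of $\epsilon$-mistakes up to time $T$. Bound this number by $T$ for $\epsilon\le\sqrt{\Psi_*/(\eta^3T)}$, and by Theorem 1 otherwise. ∎

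### A. The Empirical Distributions

We draw in advance an infinite independent sequence from each $p_q$, and the environment reads its next entry whenever it needs $q$. This leaves the law of the trajectory unchanged and makes all batches and holdouts independent.

*Definition 3:* Fix $p=p_q$ and a function $f$ with values in $[0,1]$. The **deviation** $\operatorname{dev}(\mu,f)$ is the least $x\ge0$ such that

$$|\mu f-pf|\le x\,\sigma_p(f)+x^2\quad\text{and}\quad|\sigma_\mu(f)-\sigma_p(f)|\le x .$$

It is always at most $1$.

*Lemma 1:* Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$, containing $\hat d$ distinct values. Let $y>0$.

(a) For fixed $f$, $\Pr[m\operatorname{dev}(\hat p,f)^2>32y]\le4\exp(-y)$. Consequently $\mathbb E\exp(m\operatorname{dev}(\hat p,f)^2/64)\le5$.

(b) With probability at least $1-\exp(-y)$, every $f$ satisfies $m\operatorname{dev}(\hat p,f)^2\le4(\hat d\ln(2dm)+y)$.

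*Proof:* Write $\sigma=\sigma_p(f)$.

(a) Put $x=\sqrt{2y/m}$, which we may assume is at most $1$. Let $g=(f-pf)^2$, whose variance is at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-4\exp(-y)$, both $|\hat pf-pf|$ and $|\hat pg-\sigma^2|$ are at most $\sigma x+x^2$. The second bound gives $|\sqrt{\hat pg}-\sigma|\le2x$. Also $|\sigma_{\hat p}(f)-\sqrt{\hat pg}|\le|\hat pf-pf|\le2x$. So the deviation is at most $4x$. Integrating the tail gives the moment bound.

(b) Let $h=\|\sqrt{\hat p}-\sqrt p\|_2$. Since $\sigma_\mu(f)=\min_{a\in[0,1]}\|(f-a)\sqrt\mu\|_2$, the two standard deviations differ by at most $h$. Pairing $f-pf$ with

$$\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$$

gives $|\hat pf-pf|\le2\sigma h+h^2$. Hence $\operatorname{dev}(\hat p,f)^2\le4h^2\le4\,\mathrm{KL}(\hat p\|p)$.

A given empirical distribution $\nu$ occurs with probability at most $\exp(-m\,\mathrm{KL}(\nu\|p))$ [19, Ch. 11]. At most $(dm)^i$ of them have support size $i$. So the failure probability is at most $\sum_{i\ge1}2^{-i}\exp(-y)$. ∎

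**Event A1** *For every move, with component $q$, and every $\ell$, either $\theta_{q,\ell}=1$ or $\operatorname{dev}(\bar p_{q,\ell},v^*)\le\theta_{q,\ell}/3$.*

*Lemma 2:* Event A1 has probability at least $1-\delta/4$.

*Proof:* For each $q$ and $\ell\ge1$, put $y=\ln(20N2^\ell/\delta)$. Apply Lemma 1(b) with $y$, and apply Lemma 1(a) with $y+\Lambda$ to each move that uses $q$. The failure probabilities sum to at most $\delta/4$, and $9\cdot32\le300$. ∎

The **$e$-configuration** consists of the capped levels $\min\{\ell_q,eL\}$ and the weights $w(q,\ell,e')$ with $1\le\ell\le eL$ and $e'\le e$. Together with the batches, it determines $U_0,\dots,U_{eK}$. It has at most $2Ne^2L$ coordinates, and each changes at most $eL$ times. So it changes at most

$$J_e=2Ne^3L^2$$

times in an infinite run. The **$e$-schedule** is the sequence of all values it takes, including those that fail the audit.

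A **probe** for $(q,e)$ is specified by a configuration in the $e$-schedule, an index $j$ in epoch $e$, and a move that uses $q$. It defines the function $f=\Delta_j/b_j$ of that move's outcome. Its two **scores** at level $\ell$ are

$$2^\ell\rho_j\operatorname{dev}(\hat p_{q,\ell,j},f)^2\qquad\text{and}\qquad2^\ell\operatorname{dev}(\bar p_{q,\ell},f)^2 .$$

Let $z(q,\ell,e)$ be the maximum of $1$, of $2^\ell\theta_{q,\ell}^2$, and of all these scores. Put $\Theta=L^3\Psi_*+N\ln(1/\delta)$.

**Event A2** *For all $\ell\ge0$ and $e\ge1$, $\ \sum_qz(q,\ell,e)\le Ce^4(\ell+1)\Theta$.*

*Lemma 3:* For a suitable $C$ that does not depend on $C_0$, Event A2 has probability at least $1-\delta/4$.

*Proof:* At level $0$ we have $z=1$. Fix $\ell,e\ge1$ and put $\delta'=2^{-\ell-e}\delta/8$. Since $\hat d\le d_q$, the terms $2^\ell\theta_{q,\ell}^2$ sum to at most $C(\ell+1)\Theta$. Scores of empty samples are at most $1$.

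First take the components with $d_q\le\Lambda$. Apply Lemma 1(b) to their $K+1$ relevant samples, with $y=\ln(N(K+1)/\delta')$. With probability at least $1-\delta'$, every score of every such $q$ is at most $C(e(\ell+1)Ld_q+\ln(1/\delta))$.

Let $\mathcal Q'$ be the set of remaining components. Fix a candidate schedule in advance, and select one score for each $q\in\mathcal Q'$. Order all batches by their index $j$, and put the holdouts last.

For a fixed configuration, $\Delta_j$ depends only on batches of index less than $j$. Each selected score therefore tests its sample against a function of earlier samples. The selected samples are distinct, so conditioning successively and applying Lemma 1(a) gives

$$\mathbb E\exp\Big(\tfrac1{64}\textstyle\sum\text{selected scores}\Big)\le5^{|\mathcal Q'|}.$$

There are at most $(2Ne^2L+1)^{J_e}\le\exp(CNe^4L^3)$ candidate schedules. Each admits at most $(2(J_e+1)K\exp\Lambda)^{|\mathcal Q'|}$ selections. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every such sum is at most

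$$C\big(Ne^4L^3+|\mathcal Q'|\Lambda+\ln(1/\delta')\big).$$

This covers the actual schedule with the largest score of each component. Finally, the probabilities $2\delta'$ sum to $\delta/4$. ∎

### B. Analysis Details

We first show that the audit makes the plan optimistic.

*Lemma 4:* In every plan, $0\le U_k\le1$, and $U_k(s)\ge r+\gamma_c\bar p_qU_k$ for every move $c$ at $s$. If Event A1 occurs, then $U_k\ge v^*$.

*Proof:* Let $B(f)=\bar p_qf+\max\{\theta_q\sigma_{\bar p_q}(f),\theta_q^2\}$. By (4) and the subadditivity of standard deviations,

$$Q_k(c)\ge r+\gamma_cB(U_k)\ge r+\gamma_c\bar p_qU_k .$$

The first two claims hold for $U_0=1$. They follow for all $k$ by induction, since

$$U_{k+1}(s)\ge\min\{U_k(s),Q_k(c)\}\ge r+\gamma_c\bar p_qU_k\qquad\text{and}\qquad U_{k+1}\le U_k .$$

The map $B$ is monotone on $[0,1]$-valued functions [17]. Indeed, where $\sigma_{\bar p_q}(f)>\theta_q$, its derivative in $f(x)$ is

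$$\bar p_q(x)\left(1+\theta_q\,\frac{f(x)-\bar p_qf}{\sigma_{\bar p_q}(f)}\right)\ge0,$$

and elsewhere $B(f)=\bar p_qf+\theta_q^2$.

On A1 we have $p_qv^*\le B(v^*)$. This is clear if $\theta_q=1$, and otherwise

$$p_qv^*\le\bar p_qv^*+\theta_q\sigma_{\bar p_q}(v^*)/3+2\theta_q^2/9\le B(v^*).$$

Thus $U_k\ge v^*$ implies $Q_k(c)\ge r+Pv^*$ for every move, and hence $U_{k+1}\ge v^*$. ∎

Next we bound the errors. Define

$$\bar z(q,\ell,e)=\sum_{\ell'\ge\ell}2^{\ell-\ell'}z(q,\ell',e),\qquad Z(q,\ell)=\sum_{e\ge1}2^{-e}\bar z(q,\ell,e).$$

On A2,

$$\sum_q\bar z(q,\ell,e)\le Ce^4(\ell+1)\Theta,\qquad\sum_qZ(q,\ell)\le C(\ell+1)\Theta.\tag{5}$$

For a move whose component $q$ is at level $\ell=\ell_q$, put

$$u=\frac{Z(q,\ell)}{2^\ell},\qquad\chi_j^2=\frac{\bar z(q,\ell,e(j))}{2^\ell\rho_j},\qquad E_j=6\chi_j\sqrt{\operatorname{Var}\Delta_j}+24b_j\chi_j^2,\qquad F_k=\sum_{j\in\Pi(k)}E_j .$$

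For every $0<\mu\le1$, the AM–GM inequality gives

$$E_j\le\mu\,\frac{\operatorname{Var}\Delta_j}{b_j}+\frac{33\,b_j\chi_j^2}\mu,\qquad\text{where }\ b_j\chi_j^2=64\cdot4^{-e(j)}\,2^{-\ell}\,\bar z(q,\ell,e(j)).\tag{6}$$

*Lemma 5:* If Event A2 occurs, then every plan and move satisfy

$$Q_k(c)\le r+PU_k+2u+\beta_{k+1}+F_k\qquad\text{and}\qquad\partial U_k-r\ge-F_k .$$

*Proof:* We first show that $w(q,\ell,e)\le18\bar z(q,\ell,e)$ at all times. Consider an estimate (2) made at level $\ell\le\ell_q$. Let $f=\Delta_j/b_j$ and

$$x=\max\{\operatorname{dev}(\hat p,f),\ \operatorname{dev}(\bar p_q,f),\ \theta_q\}.$$

Since $f$ is a probe, $2^\ell\rho_jx^2\le\bar z(q,\ell,e(j))$. Definition 3 gives

$$\hat pf-\bar p_qf+\theta_q\sigma_{\bar p_q}(f)\le3x\,\sigma_{\hat p}(f)+6x^2 .$$

So the first check in (4) holds if $\phi\ge3x$, and its failure requires $w<9\bar z$. Failure of the second check requires $w(q,\ell,1)<2^\ell\theta_q^2\le\bar z(q,\ell,1)$. This proves the bound on the weights.

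With $\chi_j$ evaluated at the level used in (2), we now have $\phi^2\le18\chi_j^2$ and $\operatorname{dev}(\hat p,f)\le\chi_j$. Therefore

$$p_q\Delta_j-\widehat\Delta_j\le6\chi_j\sigma_{p_q}(\Delta_j)+24b_j\chi_j^2 .\tag{7}$$

If the level used is $\ell_q$, then $2^{-\ell}w(q,\ell,1)\le36u$, and summing (7) bounds $Q_k(c)$ by $r+PU_k+36u+F_k$. To keep the constants in the statement, we multiply $Z$, and hence $u$, by $18$ from here on. This affects only the constant in (5).

Otherwise the level used is $eL$, where $e=e(k+1)$. By (5), both $2^{-eL}w(q,eL,1)$ and each $b_j\chi_j^2$ are then at most $\nu=Ce^5L\Theta2^{-eL}$. Since $b_j\le4$ and $|\Pi(k)|\le e+\kappa$, we obtain

$$Q_k(c)-r-PU_k\le C(e+\kappa)(\sqrt\nu+\nu).$$

Both $K$ and $\Theta/L^3$ are at most $C2^{L/C_0}$. So for large $C_0$ the right side is at most $64\cdot16^{-e}/K=\beta_{k+1}$ for all $e\ge1$. This proves the first claim.

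For the second, Lemma 4 gives $\partial U_k-r\ge\gamma_c(\bar p_q-p_q)U_k$. Since $\operatorname{dev}(\bar p_q,\Delta_j/b_j)\le\chi_j$ at level $\ell_q$, we have $\gamma_c|(\bar p_q-p_q)\Delta_j|\le E_j$. Now sum over $j\in\Pi(k)$. ∎

*Lemma 6:* We have $4H\beta_{k+1}\le y_k\le2K\beta_{k+1}$. In every plan, $\Phi\le1$, $\ \Phi_K>\Phi_0$, and

$$\Phi_{k+1}-\Phi_k\le U_{k+1}-U_k+\beta_{k+1}\le\beta_{k+1}.\tag{8}$$

*Proof:* Let $a=K\beta_{k+1}$. Then $a/15\le\sum_{j>k}\beta_j\le16a/15$, while

$$8\alpha\sum_{j>k}b_j\le8\alpha\kappa\cdot\frac{16a}{15}=\frac a{30}.$$

Since $K\ge120H$, the bounds on $y_k$ follow.

The $j$th term of $G_k$ lies in $[0,4b_j]$, because $\Delta_j\le U_{j^-}-U_k\le2b_j$. In particular $\Phi\le1$. Also $G_0=G_K=0$ and $y_0-y_K\ge4(1-1/32)>2$, so $\Phi_K>\Phi_0$.

When $k$ increases to $k+1$, the terms that remain in $G$ do not decrease. The terms that leave have disjoint intervals inside $((k+1)^-,k]$. Hence $G_{k+1}\ge G_k-4b_{k+1}$. Since $1/2\le\omega\le1$, this gives (8). ∎

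Define

$$\Gamma=\sum_{e=1}^{e_t}2^{-e}\left(2U_{(e-1)K}-\frac{\Delta_{eK}^2}{b_{eK}}\right).$$

Each bracket lies in $[0,2]$, so $0\le\Gamma\le2$. The next lemma is the source of the uniformity in $\epsilon$: one move satisfies a Bellman inequality for every value of $\lambda$.

*Lemma 7:* If Event A2 occurs, then the move chosen by the agent at any node satisfies, for all $0<\lambda\le1/4$,

$$\partial(\Phi-4\lambda\Gamma)\le r+C\kappa^2u/\lambda .$$

*Proof:* We begin with a variance bound. Suppose that $\partial U_j-r$ and $\partial U_{j^-}-r$ are both at least $-F$. Then $\partial\Delta_j\le\partial U_{j^-}-r+F$, and the right side is nonnegative. Moreover $(P\Delta_j)^2\ge\Delta_j(s)^2-2\Delta_j(s)\,\partial\Delta_j$. Since $0\le\Delta_j\le b_j$,

$$\frac{\operatorname{Var}\Delta_j}{b_j}\le-\partial\frac{\Delta_j^2}{b_j}+2(\partial U_{j^-}-r+F).\tag{9}$$

Let $k+1$ be the index chosen at $s$. Write $\beta=\beta_{k+1}$, and let $F^\circ=F_{e_tK}$ be the sum of $E_j$ over all long indices of the plan.

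By minimality, $\Phi_{k+1}(s)>\Phi_k(s)$, so (8) gives $U_{k+1}(s)>U_k(s)-\beta$. By (3), the chosen move has $Q_k(c)>U_k(s)-\beta$. Lemma 5 now yields

$$\partial U_k-r\le2\beta+2u+F_k.\tag{10}$$

*Short indices.* For $j\in\Pi(k)$, both $\Pi(j)$ and $\Pi(j^-)$ are contained in $\Pi(k)$. So by Lemma 5, (9) applies with $F=F_k$. Summing over the short members and using (10),

$$\sum_{\text{short }j\in\Pi(k)}\frac{\operatorname{Var}\Delta_j}{b_j}\le\partial G_k+2\kappa(\partial U_k-r+F_k)\le\partial G_k+4\kappa(\beta+u+F_k).$$

Apply (6) to these members with $\mu=\alpha/2$. This gives

$$F_k\le F^\circ+\tfrac\alpha2\,\partial G_k+2\alpha\kappa(\beta+u+F_k)+C\kappa^2u .$$

As $2\alpha\kappa\le1/2$, we obtain $F_k\le2F^\circ+\alpha\,\partial G_k+\beta+C\kappa^2u$. Combining this with (1), (8) and (10),

$$\begin{aligned}\partial\Phi&\le\Phi_{k+1}(s)-P\Phi_k\\&\le\beta+\partial U_k-\alpha\,\partial G_k-y_k/H\\&\le r+4\beta-y_k/H+2F^\circ+C\kappa^2u\\&\le r+2F^\circ+C\kappa^2u,\end{aligned}\tag{11}$$

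where the last step uses Lemma 6.

*Long indices.* For $j=eK$, apply (9) with $F=F^\circ$, and apply (6) with $\mu=\lambda2^{-e}$. Summing over $e$ and using $r\ge0$,

$$F^\circ\le\lambda\,\partial\Gamma+2\lambda F^\circ+Cu/\lambda .$$

Thus $F^\circ\le2\lambda\,\partial\Gamma+Cu/\lambda$. Substituting this in (11) proves the lemma. ∎

### C. Proof of Main Theorem

*Proof:* (of Theorem 1). Here $t$ counts moves, $s_t$ is the current node, and $\mathbb E_t$ conditions on all earlier outcomes. Let $r_t$ and $\gamma_t$ be the reward and discount of move $t$, and put $\eta_t=1-\gamma_t$. Let $v_t$ be the agent's expected discounted reward from move $t$ onward. Then $v_t=r_t+\gamma_t\mathbb E_tv_{t+1}$, and at a state $v_t$ is $\eta$ times the value in Definition 2.

Fix $\lambda\in\{1/4,1/8,\dots\}$. Let $W_t=\Phi-4\lambda\Gamma$ for the plan in force at move $t$.

*Changes of plan.* Let $\zeta_t=\|W_{t+1}-W_t\|_\infty$. Suppose the two plans agree on their first $e-1$ epochs. By (8), in each plan $\Phi$ exceeds $\max_{k\le(e-1)K}\Phi_k$ by at most $C16^{-e}$. The two functions $\Gamma$ differ by at most $C2^{-e}$. Hence $\zeta_t\le C2^{-e}$.

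The first disagreement lies in epoch $e$ at most $J_e+1$ times, counting the time at which that epoch is added. Therefore

$$\sum_t\zeta_t\le C\sum_e2^{-e}(J_e+1)\le CNL^2.\tag{12}$$

*Bellman errors.* Let $\xi_t=(\partial W_t-r_t-\lambda/H)_+$. On A2, Lemma 7 and (5) show that $\xi_t=0$ whenever the component used has level above $\ell_\lambda=C(L+\ln(1/\lambda))$. A component is used at most $\kappa2^{\ell+1}$ times while it is at level $\ell$. So on A2,

$$\sum_t\xi_t\le\frac{C\kappa^3}\lambda\sum_{\ell\le\ell_\lambda}\sum_qZ(q,\ell)\le\frac{C\kappa^3\ell_\lambda^2\,\Theta}\lambda.\tag{13}$$

*A supermartingale.* Define

$$Y_t=\big(W_t(s_t)-\lambda\omega(s_t)-v_t\big)_+,\qquad Y'_{t+1}=\big(W_t(s_{t+1})-\lambda\omega(s_{t+1})-v_{t+1}\big)_+ .$$

Both lie in $[0,1]$. By (1), $Y_t\le\xi_t+\gamma_t\mathbb E_tY'_{t+1}$, whether or not A1 and A2 occur. Since $(1+\eta_t)\gamma_t\le1$,

$$\mathbb E_t(2-Y'_{t+1})\le2-Y_t-\eta_tY_t+2\xi_t\le(2-Y_t)\exp(-\eta_tY_t/2+2\xi_t).$$

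Also $2-Y_{t+1}\le2-Y'_{t+1}+\zeta_t\le(2-Y'_{t+1})\exp(\zeta_t)$. It follows that

$$(2-Y_t)\exp\sum_{i<t}\big(\eta_iY_i/2-2\xi_i-\zeta_i\big)$$

is a nonnegative supermartingale whose initial value is at most $2$. By Ville's maximal inequality, with probability at least $1-\delta\lambda$ it never exceeds $2/(\delta\lambda)$. In that case

$$\frac12\sum_t\eta_tY_t\le2\sum_t\xi_t+\sum_t\zeta_t+\ln\frac2{\delta\lambda}.\tag{14}$$

The probabilities $\delta\lambda$ sum to $\delta/2$. So with probability at least $1-\delta$, Events A1 and A2 occur and (14) holds for every $\lambda$.

*Counting mistakes.* Given $\epsilon$, choose $\lambda\in(\epsilon\eta/24,\ \epsilon\eta/12]$. By Lemmas 4 and 6,

$$\Phi\ge\Phi_{e_tK}\ge v^*-y_{e_tK}\ge v^*-1/t .$$

Hence $W_t-\lambda\omega\ge v^*-10\lambda$ for $t\ge1/\lambda$. If an $\epsilon$-mistake begins with such a move, then $v^*(s_t)-v_t>12\lambda$. So $Y_t>2\lambda$, and $\eta_t=\eta$.

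By (12)–(14), the number of $\epsilon$-mistakes is at most

$$\frac1\lambda+\frac{C\kappa^3\ell_\lambda^2\,\Theta}{\eta\lambda^2}.$$

Since $\kappa\le CL$ and $\lambda>\epsilon\eta/24$, this is the stated bound. ∎

## V. A Matching Lower Bound

When $A\le2^n$ we have $\Psi_*=\tilde O(N\min\{d,n\})$. The resulting rate cannot be improved, even by an algorithm that knows $\epsilon$.

*Theorem 2:* Let $\gamma\ge1/2$, $\ 0<\epsilon\le1/(260\eta)$, $\ d\ge2$, $\ n\ge20+4\log_2(1/\eta)$, and $8n\le N\le d^{\lfloor n/2\rfloor}$. For every deterministic algorithm there is a two-action MDP in the model of [5], with $n$ factors of size at most $d$ and at most $N$ components, in which the algorithm makes

$$\Omega\left(\frac{N\min\{d,n\}}{\epsilon^2(1-\gamma)^3}\right)$$

$\epsilon$-mistakes with probability at least $1/7$. The same holds for randomized algorithms if up to $2^n$ actions are allowed.

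*Proof:* The symbols introduced here are local to this proof. Let

$$k=\lfloor\min\{n/4,\ d/2\}\rfloor,\qquad m=\lceil1/\eta\rceil,\qquad\mu=130\epsilon\eta\le1/2 .$$

Choose $M\in(N/8,N/4]$ of the form $cd^i$ with $1\le c<d$. There are $M$ *tasks*. Task $x$ has a hidden vector $h_x\in\{\pm1\}^k$ and a component

$$p_x(l,b)=\frac{1+\mu\,b\,h_{x,l}}{2k},\qquad(l,b)\in\{1,\dots,k\}\times\{\pm1\}.$$

*The MDP.* Time is divided into rounds of $2m$ steps. On entry to a round, a task $x$ and a *proposal* $y\in\{\pm1\}^k$ are drawn uniformly and stored in the state. The run starts one step before the first round.

The first $m$ steps of a round pay nothing. Only the action at the $m$th step matters, and it either accepts or declines.

- If the agent accepts, $(l,b)$ is drawn from $p_x$. Each of the last $m$ steps pays $1$ if $y_l=b$, and $0$ otherwise.
- If it declines, nothing is drawn. Each of the last $m$ steps pays $(1-\mu)/2+7\mu/8$.

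The state holds a binary counter, a decision bit, $k$ proposal bits and one outcome factor. It also holds the task, in at most $\lfloor n/2\rfloor$ factors whose sizes have product $M$ and sum at most $M$. These are at most $n$ factors, and we pad with constant bits.

The counter, decision, proposal and padding bits need at most three components each. The outcome needs $M+2k$, and a task factor of size $c$ needs $c+1$. The total is at most $4n+2M\le N$.

*Losses.* Let $\varphi$ be the fraction of coordinates on which $y$ agrees with $h_x$. Accepting pays $(1-\mu)/2+\mu\varphi$ per step in expectation, and no decision affects later rounds.

Seen from any of the first $m$ steps, the paying steps have total discount at least $\gamma^m(1-\gamma^m)/\eta\ge1/(16\eta)$. An expected shortfall of $\mu/8$ per paying step therefore makes the current step an $\epsilon$-mistake.

Nothing random happens between the start of a round and the decision. So a deterministic algorithm makes $m$ mistakes whenever it accepts with $\varphi\le3/4$, and whenever it declines with $y=h_x$. Almost surely each pair $(x,h_x)$ is offered infinitely often. Thus the algorithm either accepts every task infinitely often or makes infinitely many mistakes.

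*Information.* Draw the hidden vectors uniformly and independently, and put $I=\lceil k/(96\mu^2)\rceil$. For $i\le I$, let $y^{x,i}$ be the $i$th proposal accepted for task $x$, or a fixed vector if there is none. Let $\varphi_{x,i}$ be its agreement with $h_x$.

Condition on all offers, and on the hidden vectors and sample sequences of the other tasks. Then $y^{x,i}$ is a function of the first $i-1$ samples from $p_x$. Flipping one coordinate of $h_x$ changes $p_x$ by KL divergence

$$\frac\mu k\ln\frac{1+\mu}{1-\mu}\le\frac{3\mu^2}k .$$

By Pinsker's inequality, it changes the law of these samples by at most $1/8$ in total variation. As in Assouad's method, each coordinate of $y^{x,i}$ is therefore correct with probability at most $9/16$. So $\mathbb E\varphi_{x,i}\le9/16$, and $\Pr[\varphi_{x,i}>3/4]\le3/4$.

By Markov's inequality, with probability at least $1/7$, at least $MI/8$ pairs $(x,i)$ have $\varphi_{x,i}\le3/4$. The algorithm then makes at least $mMI/8$ mistakes, which is of the stated order. Some fixed choice of hidden vectors attains this probability.

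*Randomized algorithms.* Let the $2^k$ actions instead set the proposal, which is always accepted. For each of the first $m$ steps of the $i$th round of task $x$, consider the conditional expectation of $\varphi_{x,i}$ given the history and the hidden vectors. Its mean is again at most $9/16$. The step is a mistake whenever this conditional expectation is at most $3/4$. The same two applications of Markov's inequality, now to these $mMI$ steps, complete the proof. ∎

## VI. Conclusion

In the range of Theorem 2, the worst-case sample complexity of exploration in factored-state MDPs is $N\min\{d,n\}/(\epsilon^2(1-\gamma)^3)$ up to logarithmic factors. One algorithm attains this rate for all $\epsilon$ at once, without assuming independent factors. We have not optimized the logarithms. Three restrictions remain.

- **The Planning Assumption.** Audited IE enumerates the state space, so its computation is exponential in $n$, as is exact planning in [5]. We do not know whether a black-box approximate planner can support the same guarantee.
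- **The Known-Structure Assumption.** The dependency function is an input to the algorithm, although the supports of the components are not.
- **Randomization with Few Actions.** Our two-action lower bound covers deterministic algorithms only. Whether randomization helps when there are few actions remains open.

## References

[1] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[2] R. Brafman and M. Tennenholtz, "R-MAX—a general polynomial time algorithm for near-optimal reinforcement learning," *JMLR*, vol. 3, 2002.

[3] S. Kakade, "On the sample complexity of reinforcement learning," Ph.D. dissertation, University College London, 2003.

[4] M. Kearns and D. Koller, "Efficient reinforcement learning in factored MDPs," *IJCAI*, 1999.

[5] A. L. Strehl, "Model-based reinforcement learning in factored-state MDPs," *IEEE ADPRL*, 2007.

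[6] I. Szita and A. Lőrincz, "Optimistic initialization and greediness lead to polynomial time learning in factored MDPs," *ICML*, 2009.

[7] T. Lattimore and M. Hutter, "PAC bounds for discounted MDPs," *ALT*, 2012.

[8] Z. Zhang, Y. Zhou, and X. Ji, "Model-free reinforcement learning: from clipped pseudo-regret to sample complexity," *ICML*, 2021.

[9] I. Osband and B. Van Roy, "Near-optimal reinforcement learning in factored MDPs," *NIPS*, 2014.

[10] Y. Tian, J. Qian, and S. Sra, "Towards minimax optimal reinforcement learning in factored Markov decision processes," *NeurIPS*, 2020.

[11] X. Chen, J. Hu, L. Li, and L. Wang, "Efficient reinforcement learning in factored MDPs with application to constrained RL," *ICLR*, 2021.

[12] A. Rosenberg and Y. Mansour, "Oracle-efficient regret minimization in factored MDPs with unknown structure," *NeurIPS*, 2021.

[13] C. Dann, T. Lattimore, and E. Brunskill, "Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning," *NIPS*, 2017.

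[14] Z. Chen, C. Lu, and Z. Zhang, "Optimal model-free sample complexity for time-homogeneous MDPs," arXiv:2612.20059, 2026.

[15] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," arXiv:2405.12952, 2024.

[16] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, "Settling the sample complexity of online reinforcement learning," arXiv:2307.13586, 2023.

[17] Z. Zhang, X. Ji, and S. S. Du, "Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon," *COLT*, 2021.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NIPS*, 2015.

[19] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
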